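# Episodic Decentralized Q-Learning Reaches Sequential Equilibrium in Partially Observable Zero-sum Markov Games When Later Stages Learn Faster and Explore Less

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-agent reinforcement learning in infinite-horizon discounted two-player zero-sum Markov games whose state is hidden. Each agent has finitely many actions and private signals, and recalls her own history. The game is replayed in episodes of growing length. Each agent runs tabular one-step $Q$-learning on her own histories, with Boltzmann exploration, on-policy backups, and a step size divided by the probability of the current action. Suppose that later stages of an episode use faster timescales and sufficiently lower temperatures, and that the overall temperature goes to zero slowly enough. We prove that the strategies *actually played* then converge almost surely to the set of *sequential* equilibria, in every such game. The agents use no strategy averaging, counterfactual values, reach-probability weights or knowledge of the opponent's strategy. The key step is an inequality showing that geometrically falling temperatures make the logit equilibrium unique and globally stable. The ordering of timescales is necessary: if it fails between two consecutive stages, there is a small game in which annealed play converges to equilibrium with probability zero. The convergence guarantee is asymptotic, and the cooling it allows is very slow.

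## 1 Introduction

A $Q$-learner keeps one number for each situation and action, and moves it toward the reward received plus the value of the next situation. When several agents learn at once, the simplest design lets each of them do this and ignore the others. A basic question in multi-agent reinforcement learning (MARL) is when such learning leads to equilibrium.

Sayin et al. (2021) gave a positive answer for discounted zero-sum Markov games. Their dynamics is *radically uncoupled*: an agent need not know that she has an opponent. The agents do share one thing, however, namely the state. The proof depends on this. The two value estimates at a state come to sum to zero, so the game perceived at that state becomes zero-sum.

Many competitive problems have no common state. Card players hold private hands, and a defender sees only traces of an attacker. The agents' values are then conditional expectations given different information, and they do not cancel. $Q$-learning is widely regarded as unsound in such games (D'Amico-Wong et al., 2024; Liu et al., 2024). The methods with guarantees rely on counterfactual values, importance weights along whole trajectories, averages of past strategies, or access to the opponent's strategy.

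**Contributions.** We show that decentralized $Q$-learning needs none of these devices, and no common state. We consider discounted zero-sum games with finitely many actions and signals, replayed in episodes. We impose two orderings within an episode: later stages learn on faster timescales, and they use geometrically lower temperatures. Under slow cooling, the resulting dynamics has the following properties.

- The played strategies converge almost surely to the set of sequential equilibria. In the limit they are therefore optimal even after histories that equilibrium play never reaches. The initial value estimates converge to the value of the game (Theorem 1).
- No irreducibility, observability or common-information condition is needed.
- The dynamics is symmetric. It is also rational in the sense of Bowling and Veloso (2001): it learns a best response to any fixed opponent (Corollary 1).
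- In games of finite length, play converges to a single deterministic sequential equilibrium (Corollary 2).

Conversely, for polynomial step sizes, the ordering of timescales cannot be relaxed at any stage. The slow value update of Sayin et al. (2021) also fails once the state is hidden (Theorem 2).

The main new tool is Proposition 2. Entropy regularization keeps a game zero-sum if each agent is paid her own entropy and charged her opponent's. An uncoupled agent cannot compute that charge. We show that both terms can be left out of the backups when temperatures fall geometrically along the play. The error made at one stage is absorbed by the stronger regularization of the stages before it.

The closest work is Liu et al. (2024), from which we take the idea of learning rates that increase with depth. They prove *best-iterate* convergence to a regularized equilibrium of a finite game. Their update uses the regularizer evaluated at the opponent's strategy. Fiegel et al. (2026) obtain uncoupled last-iterate convergence to Nash equilibrium in finite games, at a rate far better than ours. They use sequence-form importance weights and updates of the whole tree, and they do not address sequential rationality. Our result does not contain that of Sayin et al. (2021), which needs no restarts and keeps a table over states only. Appendix A has further comparisons.

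**Organization.** Section 2 describes the games and the dynamics. Section 3 states the convergence results, Section 4 gives the counterexample, and Section 5 concludes. Related work and all proofs are in the appendices.

**Notations.** Superscripts index players, and $-i$ is the opponent of $i$. We write $x\cdot y$ for the inner product, $\nu(\mu)=-\mu\cdot\log\mu$ for entropy, and $\mathrm{KL}$ for relative entropy. The Boltzmann distribution $\mathrm{Br}(q,\tau)$ has entries proportional to $e^{q(a)/\tau}$.

## 2 Decentralized Q-learning in Partially Observable Zero-sum Markov Games

The game has stages $h=1,2,\dots$ and a countable set of hidden states. At stage $h$, player $i\in\{1,2\}$ receives a private signal $z_h^i$ from a finite set. She then chooses an action $a_h^i$ from a set that may depend on this signal and has at most $n$ elements. The triple $(s_1,z_1^1,z_1^2)$ has a fixed law, and
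$$(s_{h+1},z_{h+1}^1,z_{h+1}^2)\sim p(\cdot\mid s_h,a_h^1,a_h^2).$$
The rewards $r_h^i=r^i(s_h,a_h^1,a_h^2)$ satisfy $r^1+r^2=0$ and $|r^i|\le R$. The discount factor is $\gamma\in(0,1)$, and $D:=R/(1-\gamma)$. Anything that a player may use when choosing actions, including past rewards, is part of her signals. Turn-based games are covered by giving the waiting player a single action.

The *information state* of player $i$ is her own history $I_h^i=(z_1^i,a_1^i,\dots,a_{h-1}^i,z_h^i)$. Let $\mathcal I_h^i$ be the finite set of such histories that have positive probability under uniformly random play. Let $\mathcal I_h$ be the disjoint union of $\mathcal I_h^1$ and $\mathcal I_h^2$.

A strategy profile $\pi=(\pi^1,\pi^2)$ assigns a distribution $\pi(I)=\pi(I,\cdot)$ over actions to each information state. Profiles form a compact space under pointwise convergence. The utility of player $i$ is the continuous function
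$$U^i(\pi)=\mathbb E_\pi\sum_{h\ge1}\gamma^{h-1}r_h^i .$$
We put
$$\mathrm{Gap}^i(\pi):=\max_\mu U^i(\mu,\pi^{-i})-U^i(\pi),$$
and write $\mathrm{val}^i$ for player $i$'s minimax value. A profile is a Nash equilibrium if both gaps vanish.

For a completely mixed profile $\pi$ and $I\in\mathcal I_h^i$, the local $Q$-function and the value function are
$$Q_\pi(I,a)=\mathbb E_\pi\Big[\sum_{j\ge h}\gamma^{j-h}r_j^i\,\Big|\,I_h^i=I,\ a_h^i=a\Big],\qquad v_\pi(I)=\pi(I)\cdot Q_\pi(I).$$

A *belief* at $I$ is a distribution over the opponent's information states that are compatible with $I$. Given both information states, the law of the hidden state does not depend on the strategies. A belief and a profile therefore determine a continuation payoff.

Following Kreps and Wilson (1982), $\pi$ is a *sequential equilibrium* if two conditions hold:

1. It is the pointwise limit of completely mixed profiles whose Bayes beliefs converge.
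2. At every information state, the owner's strategy maximizes her continuation payoff under the limiting belief.

### 2.1 Decentralized Q-learning Dynamics

The game is replayed in episodes $k=1,2,\dots$. Episode $k$ starts afresh and runs for a deterministic number $L_k\ge\log k$ of stages. It is cut off after the next signal is delivered.

Each player keeps estimates $\hat q_k(I,a)$ at her own information states, initialized anywhere in $[-D,D]$, for instance at zero. For $I\in\mathcal I_h^i$, she uses
$$\pi_k(I):=\mathrm{Br}(\hat q_k(I),\tau_{h,k}),\qquad \hat v_k(I):=\pi_k(I)\cdot\hat q_k(I). \tag{1}$$
Suppose she takes action $a$ at $I$, receives $r$, and arrives at $I'$. Then
$$\hat q_{k+1}(I,a)=\hat q_k(I,a)+\min\Big\{1,\frac{\alpha_{h,k}}{\pi_k(I,a)}\Big\}\big(r+\gamma\hat v_k(I')-\hat q_k(I,a)\big). \tag{2}$$
Entries not visited in the episode are unchanged.

The division by $\pi_k(I,a)$ is that of Leslie and Collins (2005) and Sayin et al. (2021). It involves only the current action, and not the probability of reaching $I$. Since (2) is a convex combination, all estimates stay in $[-D,D]$.

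**Table 1.** Player $i$ at stage $h$ of episode $k$.

| Step | Operation |
|---|---|
| 1 | At the current information state $I$, draw $a\sim\mathrm{Br}(\hat q_k(I),\tau_{h,k})$. |
| 2 | Receive the reward $r$ and the next signal $z$. Set $I'=(I,a,z)$. |
| 3 | Compute $\hat v_k(I')$ from (1), at temperature $\tau_{h+1,k}$. |
| 4 | Update the entry $(I,a)$ by (2) and move to $I'$. |

## 3 Convergence Results

Our assumptions concern only the step sizes and temperatures. Put $\Lambda:=1+(1+\log n)^2$.

**Assumption 1.** *The step sizes are $\alpha_{h,k}=k^{-\rho_h}$ with $\rho_h\in(0,1)$. For some $\delta\in(0,1)$, we have $\rho_h-\rho_{h+1}\ge\delta^h$ for all $h$.*

**Assumption 2-i.** *The temperatures are $\tau_{h,k}=\theta_k\kappa^{h-1}$, where $\kappa\in(0,1]$ and $\gamma\kappa\le 1/(33\Lambda)$.*

**Assumption 2-ii.** *The sequence $\theta_k>0$ is non-increasing, $\theta_k-\theta_{k+1}=O(1/k)$, and $\theta_k\log\log k\to\infty$.*

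For example, one can take
$$\rho_h=\frac12+\frac1{h+2},\qquad \kappa=\frac1{33\Lambda},\qquad \theta_k=\big(\log\log(k+15)\big)^{-1/2}.$$
A constant $\theta_k$ is also allowed. These choices depend on the game only through the bound $n$.

For $\theta>0$, put $\tau_h=\theta\kappa^{h-1}$. We call $\sigma$ a *logit equilibrium at level $\theta$* if
$$\sigma(I)=\mathrm{Br}(Q_\sigma(I),\tau_h)\qquad\text{for all }h\text{ and }I\in\mathcal I_h. \tag{3}$$
This is the agent quantal response equilibrium of McKelvey and Palfrey (1998), with stage-dependent temperatures. Let $\xi:=\log n/(1-\gamma\kappa)$.

**Proposition 1.** *Let $\kappa$ satisfy Assumption 2-i. For each $\theta>0$ there is exactly one logit equilibrium $\sigma_\theta$. Under its Bayes beliefs, no deviation from any information state onward gains more than $\theta\xi$.*

Uniqueness follows from a stronger property. Given profiles $\pi,\sigma$ and an information state $I$ of player $i$, let $w^+(I)$ be the probability of reaching $I$ under $(\sigma^i,\pi^{-i})$. Define
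$$G(\pi):=\sum_{i}\big(U^i(\sigma^i,\pi^{-i})-U^i(\pi)\big)+\sum_h\gamma^{h-1}\tau_h\sum_{I\in\mathcal I_h}w^+(I)\,\big(\pi(I)-\sigma(I)\big)\cdot\log\pi(I).$$

**Proposition 2.** *Let $\kappa$ satisfy Assumption 2-i, and let $\sigma$ be a logit equilibrium at level $\theta$. Let $\pi$ be completely mixed, with $\tau_h\|\log\pi(I)\|_\infty$ bounded over all $h$ and $I\in\mathcal I_h$. Then*
$$G(\pi)\ \ge\ \frac12\sum_h\gamma^{h-1}\tau_h\sum_{I\in\mathcal I_h}w^+(I)\,\mathrm{KL}\big(\sigma(I)\,\|\,\pi(I)\big). \tag{4}$$

The inequality is global. Its hypothesis on $\kappa$ does not involve the rewards, the transitions, the number of signals or the level $\theta$.

**Theorem 1.** *Suppose that both players follow Table 1 and that Assumptions 1 and 2 hold. Let $\epsilon:=\lim_k\theta_k$. Then the following hold with probability 1.*

*(i) For every information state $I$ and action $a$,*
$$\frac{\pi_k(I,a)}{\sigma_{\theta_k}(I,a)}\to1\qquad\text{and}\qquad \hat q_k(I,a)-Q_{\sigma_{\theta_k}}(I,a)\to0 .$$

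*(ii) Let $\bar v_k^i$ be the mean of $\hat v_k(I_1^i)$ over the first signal. For $i=1,2$,*
$$\limsup_k\mathrm{Gap}^i(\pi_k)\le\epsilon\xi\qquad\text{and}\qquad\limsup_k|\bar v_k^i-\mathrm{val}^i|\le\epsilon\xi .$$

*(iii) If $\epsilon=0$, every limit point of the played profiles $\pi_k$ is a sequential equilibrium.*

Here is an outline of the proof. There are infinitely many timescales and no fastest one, so backward induction is unavailable. We argue forward instead. The quantity $G(\pi_k)$ is a linear combination of the mean temporal-difference errors at all stages.

Suppose that the stages before $h$ have settled, so that their contribution is small. On the timescale of stage $h$, the contributions of all later stages average out. The remaining term is the rate of decrease of a relative entropy at stage $h$. Proposition 2 then drives that entropy to zero.

**Corollary 1.** *Suppose that player $-i$ uses the same strategy $\mu^{-i}$ in every episode, and that player $i$ follows Table 1 under Assumptions 1 and 2. Then $\limsup_k\mathrm{Gap}^i(\pi_k^i,\mu^{-i})\le\epsilon\xi$ with probability 1.*

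A game has *finite length* $H$ if, after stage $H$, rewards vanish and there are no choices. This covers every finite two-player zero-sum extensive-form game with perfect recall in which each information set lies at a single depth. Undiscounted payoffs are obtained by rescaling the rewards.

**Corollary 2.** *In a game of finite length $H$, initialize the estimates after stage $H$ at zero. Then Theorem 1 holds with $\theta_k\log\log k\to\infty$ weakened to $\theta_k\log k\to\infty$. If also $\epsilon=0$, then $\pi_k$ converges almost surely to one sequential equilibrium, which depends only on the game and on $\kappa$.*

## 4 A Counterexample for Other Orderings

Let $\Gamma_h$ be the following game. The only choices are made at stage $h$, where each player picks $a^i\in\{\pm1\}$. The only informative signals are $z^1,z^2\in\{\pm1\}$ at stage $h+1$. Given the actions, they are independent and each has mean $a^1a^2/2$. The only nonzero reward is paid at stage $h+1$:
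$$r^1=a^1a^2+z^1-z^2=-r^2 .$$

In expectation this is matching pennies, so uniform play is the only equilibrium. At that equilibrium, the two values at stage $h+1$ are $\frac54z^1$ and $\frac14z^2$. Each player likes a high signal, and matching actions make both signals likely to be high. With these values frozen, *both* players want to match. They perceive a coordination game, whose mixed equilibrium is unstable.

**Theorem 2.** *Let $\theta_k$ decrease to zero, with $\theta_k-\theta_{k+1}=O(1/k)$ and $\log(1/\theta_k)=o(\log k)$. Let all estimates start at zero. In each of the following cases, the played strategies converge to equilibrium with probability zero.*

*(a) Both players follow Table 1 in $\Gamma_h$, with $\tau_{j,k}=\theta_k\kappa^{j-1}$ for any $\kappa\in(0,1]$, with $\alpha_{j,k}=k^{-\rho_j}$ and $\rho_j\in(0,1)$, and with $\rho_h\le\rho_{h+1}$.*

*(b) Both players follow the dynamics of Sayin et al. (2021) in $\Gamma_1$, using information states as states. At the $c$-th visit, the temperature is $\theta_c$ and the step sizes are $c^{-\rho_\alpha}$ and $c^{-\rho_\beta}$, where $0<\rho_\alpha<\rho_\beta<1$.*

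In (b), the update is (2) with $c^{-\rho_\alpha}$ in place of $\alpha_{h,k}$. The value $\hat v(I)$ is a separate estimate, moved toward $\pi(I)\cdot\hat q(I)$ with step $c^{-\rho_\beta}$ at the $c$-th visit to $I$.

## 5 Concluding Remarks

Decentralized $Q$-learners do not need a common state to reach equilibrium in a replayed zero-sum game with perfect recall. Under Assumptions 1 and 2, their actual play converges, and with vanishing temperature its limit points are sequentially rational. Hidden information reverses the order of timescales used for observed states: continuation values must adapt faster than the decisions that rely on them.

The result has clear limits. The table grows with the number of histories, and the players follow the same schedule. The bias $\theta_k\xi$ decays more slowly than $1/\log\log k$, or $1/\log k$ in games of finite length. We have not shown that the condition on $\kappa$ is necessary. It would be valuable to know whether Proposition 2 can yield polynomial rates for a local update rule.

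## References

M. Bernasconi, A. Marchesi, F. Trovò (2024). Learning extensive-form perfect equilibria in two-player zero-sum sequential games. *AISTATS*.

M. Bowling, M. Veloso (2001). Rational and convergent learning in stochastic games. *IJCAI*.

Y. Cai, H. Luo, C.-Y. Wei, W. Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.

Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, A. Wierman (2024). Decentralized best-response-based learning in two-player zero-sum stochastic games: A finite-sample analysis. arXiv:2409.01447.

L. D'Amico-Wong, H. Zhang, M. Lanctot, D. C. Parkes (2024). Easy as ABCs: Unifying Boltzmann Q-learning and counterfactual regret minimization. arXiv:2402.11835.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.

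S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.

T. Kozuno, P. Ménard, R. Munos, M. Valko (2021). Learning in two-player zero-sum partially observable Markov games with perfect recall. *NeurIPS*.

D. M. Kreps, R. Wilson (1982). Sequential equilibria. *Econometrica* 50.

M. Lanctot, K. Waugh, M. Zinkevich, M. Bowling (2009). Monte Carlo sampling for regret minimization in extensive games. *NeurIPS*.

S. Leonardos, G. Piliouras, K. Spendlove (2021). Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. *NeurIPS*.

D. S. Leslie, E. J. Collins (2005). Individual Q-learning in normal form games. *SIAM J. Control Optim.* 44.

M. Liu, G. Farina, A. Ozdaglar (2024). A policy-gradient approach to solving imperfect-information games with best-iterate convergence. arXiv:2408.00751.

R. D. McKelvey, T. R. Palfrey (1998). Quantal response equilibria for extensive form games. *Experimental Economics* 1.

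R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.

J. Perolat et al. (2021). From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*.

M. O. Sayin, K. A. Cetiner (2021). On the heterogeneity of independent learning dynamics in zero-sum stochastic games. arXiv:2112.06181.

M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar, A. Ozdaglar (2021). Decentralized Q-learning in zero-sum Markov games. *NeurIPS*; arXiv:2106.02748.

S. Sokota et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*; arXiv:2206.05825.

A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

Y. Zhang (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

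M. Zinkevich, M. Johanson, M. Bowling, C. Piccione (2007). Regret minimization in games with incomplete information. *NeurIPS*.

---

# Supplementary Materials

## A Related Work

### A.1 Decentralized Learning with an Observed State

Work after Sayin et al. (2021) has treated unequal learning rates (Sayin and Cetiner, 2021), finite-sample bounds for best-response-type learning (Chen et al., 2024), and last-iterate rates under bandit feedback (Cai et al., 2023; Zhang, 2026). In all of these papers both players see the state, so that the analysis can use one matrix game per state. Section 4 shows what goes wrong with this reduction under private signals.

### A.2 Learning with Imperfect Information

Counterfactual regret minimization (Zinkevich et al., 2007), its sampled versions (Lanctot et al., 2009), and sequence-form mirror descent with implicit exploration (Kozuno et al., 2021) guarantee convergence of averaged strategies in finite games. Bernasconi et al. (2024) obtain last-iterate convergence to an equilibrium refinement in finite games, using exact gradients.

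Perolat et al. (2021) obtain convergence in continuous time, using counterfactual values and rewards transformed by both players' strategies. Their reach-weighted relative entropy is a precursor of the right side of (4). Relative entropy also serves as a Lyapunov function for smooth $Q$-learning in zero-sum polymatrix games (Leonardos et al., 2021). The bidilated regularizer of Liu et al. (2024) preserves the zero-sum structure by including the opponent's regularizer in each return. Proposition 2 removes the need for that information.

Sokota et al. (2023) prove linear convergence of magnetic mirror descent in sequence form. They observe experimentally that its local, $Q$-value version converges to agent quantal response equilibria, and note that this version lacks a guarantee. Theorem 1(i) is a guarantee of that kind for a different local rule with stage-dependent parameters.

## B Preliminaries

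Let $w_\pi(I)$ be the probability of reaching $I$ under $\pi$. Let $x_\pi(I)$ be the product of the probabilities of the owner's actions recorded in $I$. By perfect recall, every play that reaches $I$ carries this same factor. Two facts follow for an information state $I$ of player $i$:

- $w_\pi(I)$ equals $x_\pi(I)$ times a number in $[0,1]$ that does not depend on $\pi^i$.
- The conditional law of the past given $I$ does not depend on $\pi^i$.

Fix a completely mixed $\pi^{-i}$. For a bounded function $v$ on player $i$'s information states, we may therefore define
$$\mathcal Tv(I,a):=\mathbb E\big[r_h^i+\gamma v(I_{h+1}^i)\mid I_h^i=I,\ a_h^i=a\big]$$
without specifying her strategy. In particular, $\mathcal Tv_\pi=Q_\pi$. The next lemma is a form of the performance difference identity (Kakade and Langford, 2002).

**Lemma 1.** *For every strategy $\mu$ of player $i$,*
$$U^i(\mu,\pi^{-i})=\mathbb E\,v(I_1^i)+\sum_h\gamma^{h-1}\sum_{I\in\mathcal I_h^i}w_{\mu,\pi^{-i}}(I)\big(\mu(I)\cdot\mathcal Tv(I)-v(I)\big).$$
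*The same identity holds for continuation payoffs from any information state, with conditional probabilities.*

*Proof.* Take expectations in
$$\sum_h\gamma^{h-1}r_h^i=v(I_1^i)+\sum_h\gamma^{h-1}\big(r_h^i+\gamma v(I_{h+1}^i)-v(I_h^i)\big).\qquad\square$$

Let $d(\mu,\mu'):=\|\sqrt\mu-\sqrt{\mu'}\|_2$ be the Hellinger distance. We use the standard bound $d(\mu,\mu')^2\le\mathrm{KL}(\mu\|\mu')$.

**Lemma 2.** *For positive distributions on at most $n$ points, $|\nu(\mu)-\nu(\mu')|\le2\sqrt\Lambda\,d(\mu,\mu')$.*

*Proof.* Let $(p_a)$ be positive with $\sum_ap_a\le1$. The entries with $-\log p_a>\log n+t$ have total mass at most $e^{-t}$. Hence
$$\sum_ap_a\log^2p_a\le\log^2n+\int_0^\infty2(\log n+t)e^{-t}\,dt=\Lambda .$$
The function $f(y)=\sum_ay_a^2(1-\log y_a^2)$ satisfies $f(\sqrt\mu)=1+\nu(\mu)$. Its partial derivatives are $-2y_a\log y_a^2$. The segment from $\sqrt\mu$ to $\sqrt{\mu'}$ lies in the unit ball, so $\|\nabla f\|_2\le2\sqrt\Lambda$ on it. $\square$

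## C Proofs of Propositions 1 and 2

*Proof of Proposition 2.* For an information state $I$ of player $i$, let $w^-(I)$ be its probability under $(\pi^i,\sigma^{-i})$. We suppress the argument $I$ and write
$$t_h=\gamma^{h-1}\tau_h,\qquad \Phi_h^+=\sum_{\mathcal I_h}w^+\,\mathrm{KL}(\sigma\|\pi),\qquad \Phi_h^-=\sum_{\mathcal I_h}w^-\,\mathrm{KL}(\pi\|\sigma).$$
All series below converge absolutely, because $\tau_h\log\pi$ and $\tau_h\log\sigma$ are bounded.

The game is zero-sum. Lemma 1 with $v=v_\sigma$, together with (3), therefore gives
$$\sum_i\big(U^i(\sigma^i,\pi^{-i})-U^i(\pi)\big)=\sum_i\big(U^i(\sigma)-U^i(\pi^i,\sigma^{-i})\big)=\sum_ht_h\sum_{\mathcal I_h}w^-(\sigma-\pi)\cdot\log\sigma .$$
Next,
$$(\sigma-\pi)\cdot\log\sigma=\mathrm{KL}(\pi\|\sigma)+\nu(\pi)-\nu(\sigma),$$
and the same holds with $\pi$ and $\sigma$ exchanged. Thus
$$G(\pi)=\sum_ht_h\Big[\Phi_h^++\Phi_h^-+\sum_{\mathcal I_h}(w^--w^+)\big(\nu(\pi)-\nu(\sigma)\big)\Big]. \tag{5}$$

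The last term has no definite sign. By Lemma 2 and Young's inequality,
$$|w^--w^+|\,|\nu(\pi)-\nu(\sigma)|\le\tfrac14\big(\sqrt{w^-}+\sqrt{w^+}\big)^2d(\pi,\sigma)^2+4\Lambda\big(\sqrt{w^-}-\sqrt{w^+}\big)^2 .$$
Since $d^2$ is below both relative entropies, the first term sums over $\mathcal I_h$ to at most $\frac12(\Phi_h^++\Phi_h^-)$.

The second term involves only earlier stages. On $\mathcal I_h^i$, the vectors $w^+$, $w^-$ and $w_\sigma$ are three laws of $I_h^i$. Hence
$$\sum_{\mathcal I_h^i}\big(\sqrt{w^-}-\sqrt{w^+}\big)^2\le2\,\mathrm{KL}(w^+\|w_\sigma)+2\,\mathrm{KL}(w^-\|w_\sigma)\le2\sum_{j<h}\Phi_j^- .$$
For the last step, apply data processing and the chain rule to the play before the stage-$h$ actions. The profile $(\sigma^i,\pi^{-i})$ differs from $\sigma$ only at the opponent's information states, and it reaches them with probabilities $w^-$. The profile $(\pi^i,\sigma^{-i})$ differs from $\sigma$ only at player $i$'s information states, and it also reaches them with probabilities $w^-$.

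Summing over both players and substituting in (5),
$$G(\pi)\ge\frac12\sum_ht_h(\Phi_h^++\Phi_h^-)-16\Lambda\sum_j\Phi_j^-\sum_{h>j}t_h .$$
Finally, $\sum_{h>j}t_h=t_j\gamma\kappa/(1-\gamma\kappa)\le t_j/(32\Lambda)$. This proves (4). $\square$

*Proof of Proposition 1.* Map a table $q$ with entries in $[-D,D]$ to the $Q$-function of the profile $I\mapsto\mathrm{Br}(q(I),\tau_h)$. This is a continuous self-map of a compact convex product of intervals. Tychonoff's fixed point theorem gives a logit equilibrium $\sigma$.

If $\pi$ is another one, Lemma 1 with $v=v_\pi$ gives $G(\pi)=0$. Since $w^+>0$, inequality (4) forces $\pi=\sigma$.

At stage $j$ we have $\max_aQ_\sigma(I,a)-v_\sigma(I)\le\tau_j\log n$. By Lemma 1, a deviation from stage $h$ onward gains at most $\sum_{j\ge h}\gamma^{j-h}\tau_j\log n\le\theta\xi$. $\square$

## D Convergence Analysis: Proof of Theorem 1

Write $w_k$ and $x_k$ for $w_{\pi_k}$ and $x_{\pi_k}$. Define the mean temporal-difference error
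$$g_k(I):=\mathcal T\hat v_k(I)-\hat q_k(I),$$
where $\mathcal T$ uses the opponent's strategy in episode $k$. Its entries are at most $2D$ in absolute value.

We study a large episode $K$ by freezing the parameters there. Put $\sigma=\sigma_{\theta_K}$, $\alpha_j=\alpha_{j,K}$ and $\tau_j=\tau_{j,K}$. With $\rho_0=(1+\rho_1)/2$, define the nested windows
$$W_h:=\{k:\ K-2^{-h}K^{\rho_0}\le k\le K\},\qquad h\ge0 .$$
Also define
$$H:=\lfloor c_0\log\log K\rfloor,\qquad M:=e^{(\log K)^{1/4}},\qquad\eta:=e^{-(\log K)^{7/8}},$$
where $c_0>0$ is small enough that $(\kappa\delta)^H\ge(\log K)^{-1/8}$. The cutoff $H$ is used only in the analysis. For every fixed $C$, we have $M^C\eta\le\sqrt\eta$ when $K$ is large.

For large $K$, all $k\in W_0$, $j\le H$ and $I\in\mathcal I_j$,
$$\frac1{\tau_{j,k}}\le M,\qquad x_k(I)\pi_k(I,a)\ge\frac1M,\qquad\sum_{j\le H}|\mathcal I_j|\le M, \tag{6}$$
$$\alpha_j\le\eta,\qquad\frac{\alpha_{j-1}}{\alpha_j}\le\eta\ \ (j\ge2),\qquad\Big|\frac{\alpha_{j,k}}{\alpha_j}-1\Big|\le\eta,\qquad\Big|\frac{\theta_k}{\theta_K}-1\Big|\le\eta . \tag{7}$$
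For (6), use $1/\tau_{j,k}\le(\log K)^{1/8}\log\log K$, the bound $\pi_k(I,a)\ge e^{-2D/\tau_{j,k}}/n$, and the fact that $|\mathcal I_j|$ grows at most exponentially. The first two bounds in (7) follow from $\rho_j>\rho_j-\rho_{j+1}\ge\delta^H$. The last two quantities in (7) are at most a fixed negative power of $K$.

In particular, episodes in $W_0$ have at least $H$ stages, and the minimum in (2) is inactive at those stages. So
$$\hat q_{k+1}(I)-\hat q_k(I)=\alpha_{j,k}\big(w_k(I)g_k(I)+\omega_k(I)\big). \tag{8}$$
Here $\omega_k(I)$ has mean zero given the earlier episodes, and $\|\omega_k(I)\|_\infty\le4DM\,x_k(I)$.

We call a quantity *negligible* if, for some $c>0$, it is almost surely at most $(\log K)^{-c}$ for all large $K$, uniformly over the episodes under discussion. We denote such quantities by $\mathrm{neg}$. Both $M\sqrt\eta$ and $\gamma^H$ are negligible. Assumption 2-ii gives $e^{C/\theta_K}=(\log K)^{o(1)}$ for fixed $C$. Hence negligibility is preserved by multiplication by $e^{C/\theta_K}$, as well as by taking square roots.

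### D.1 Averaging out the later stages

Fix $h$, independently of $K$, and let $B:=\lceil K^{(\rho_h+\rho_{h+1})/2}\rceil$. A block of $B$ episodes is short for stage $h$ and long for all later stages. Precisely, for large $K$,
$$\alpha_hB\le\eta,\qquad\frac1{\alpha_jB}\le\eta\quad(j>h). \tag{9}$$
For a block with endpoints $l,\,l+B\in W_0$, write
$$\langle f\rangle:=\frac1B\sum_{k=l}^{l+B-1}f_k,\qquad[f]:=f_{l+B}-f_l .$$
Let $F_j(q):=\tau_j\log\sum_ae^{q(a)/\tau_j}$.

**Lemma 3.** *Almost surely, for all large $K$, the following hold uniformly over blocks in $W_0$, over $j\le H$ and over $I\in\mathcal I_j$:*
$$\langle\lambda\,w(I)g(I)\rangle=\frac{[\lambda\,\hat q(I)]}{\alpha_jB}+O(\sqrt\eta)\qquad\text{for }\lambda_k=1\text{ and for }\lambda_k=\frac1{x_k(I)}, \tag{10}$$
$$\langle w(I)\,\pi(I)\cdot g(I)\rangle=\frac{[F_j(\hat q(I))]}{\alpha_jB}+O(\sqrt\eta). \tag{11}$$
*For $j>h$, both left sides are $O(\sqrt\eta)$.*

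*Proof.* We suppress $I$. The entries of $\lambda_k\omega_k$, and the numbers $\pi_k\cdot\omega_k$, are martingale differences bounded by $4DM$. By Azuma's inequality, each of their block averages exceeds $4DMB^{-1/2}\log K$ in absolute value with probability at most $2e^{-(\log K)^2/2}$. There are $O(KM)$ such averages. By the Borel–Cantelli lemma, almost surely all of them are $O(\eta)$ for large $K$.

By (7) and (8),
$$w_kg_k=\frac{\hat q_{k+1}-\hat q_k}{\alpha_j}-\omega_k+O(M\eta). \tag{12}$$

For $j=1$ we have $x_k=1$. For $j\ge2$, the factor $x_k$ depends only on the estimates and temperatures of earlier stages. In one episode, those estimates move by $O(M\alpha_{j-1})$, and the temperatures change by a relative amount $O(M/K)$. The logarithm of a Boltzmann probability is 2-Lipschitz in $q/\tau$ for the maximum norm. So (6) gives $|\lambda_{k+1}-\lambda_k|\le M^C\alpha_{j-1}$ for an absolute constant $C$.

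Multiply (12) by $\lambda_k$ and sum by parts. The variation of $\lambda$ contributes $O(M^C\alpha_{j-1}/\alpha_j)=O(\sqrt\eta)$ to the block average. This proves (10).

Next, $\nabla F_j(\hat q_k)=\mathrm{Br}(\hat q_k,\tau_j)=\pi_k+O(M\eta)$, and the Hessian of $F_j$ is $O(M)$. Since $\hat q_{k+1}-\hat q_k=O(M\alpha_j)$, Taylor's formula gives
$$F_j(\hat q_{k+1})-F_j(\hat q_k)=\pi_k\cdot(\hat q_{k+1}-\hat q_k)+O(M^3\eta\,\alpha_j).$$
Together with (12), this proves (11).

For $j>h$, the boundary terms in (10) and (11) are $O(M\eta)$ by (9). $\square$

### D.2 Forward induction on the stages

Let $G$ be defined from $\sigma$ and the frozen temperatures. For the profile $\pi_k$, the weights in $G$ are
$$w_k^+(I)=\frac{x_\sigma(I)}{x_k(I)}\,w_k(I). \tag{13}$$
At an information state of stage $j$, every distribution $\mu$ satisfies
$$\mu\cdot\mathcal T\hat v_k-\hat v_k=\mu\cdot g_k+\tau_{j,k}(\mu-\pi_k)\cdot\log\pi_k .$$
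The last term equals $(\mu-\pi_k)\cdot\hat q_k$, so it is at most $2D$ in absolute value. Replacing $\tau_{j,k}$ by $\tau_j$ therefore changes it by $O(\eta)$, uniformly in $j$.

Apply Lemma 1 with $v=\hat v_k$, first to $\mu=\sigma^i$ and then to $\mu=\pi_k^i$. Subtracting and summing over $i$ gives
$$G(\pi_k)=\sum_j\gamma^{j-1}\sum_{I\in\mathcal I_j}\big(w_k^+(I)\sigma(I)-w_k(I)\pi_k(I)\big)\cdot g_k(I)+O(\eta). \tag{14}$$

**Lemma 4.** *For each fixed $h$ and each $I\in\mathcal I_h$, the difference $\pi_k(I)-\sigma(I)$ is negligible uniformly over $k\in W_h$.*

*Proof.* Assume the claim for all stages before $h$. Define
$$V_k:=\sum_{I\in\mathcal I_h}\Big(F_h(\hat q_k(I))-\sigma(I)\cdot\hat q_k(I)-\tau_h\nu(\sigma(I))\Big).$$
Equivalently, $V_k=\tau_h\sum_{I\in\mathcal I_h}\mathrm{KL}\big(\sigma(I)\,\|\,\mathrm{Br}(\hat q_k(I),\tau_h)\big)$. It is nonnegative and bounded independently of $K$. By (7),
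$$V_k=\tau_h\sum_{I\in\mathcal I_h}\mathrm{KL}\big(\sigma(I)\|\pi_k(I)\big)+\mathrm{neg}. \tag{15}$$
By (8) and (9), it changes negligibly within a block.

Average (14) over a block in $W_{h-1}$, and split the stages into four groups.

- *Stages $j<h$.* By induction, $\pi_k-\sigma$ and $x_k-x_\sigma$ are negligible. Since $|w_k^+-w_k|\le|x_\sigma-x_k|$, these terms are negligible.
- *Stage $h$.* Here too $w_k^+-w_k$ is negligible. By (10) with $\lambda=1$ and by (11), the contribution is $-\gamma^{h-1}[V]/(\alpha_hB)+\mathrm{neg}$.
- *Stages $h<j\le H$.* The factor $x_\sigma(I)\sigma(I)$ does not depend on $k$. By (13) and Lemma 3, each information state contributes $O(\sqrt\eta)$. The total is $O(M\sqrt\eta)$.
- *Stages $j>H$.* At each stage, $w_k$ and $w_k^+$ each have total mass 2. The total is $O(\gamma^H)$.

Therefore
$$\langle G(\pi)\rangle=-\gamma^{h-1}\frac{[V]}{\alpha_hB}+\mathrm{neg}. \tag{16}$$

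Because $h$ is fixed, there is a number $m=e^{C/\theta_K}$, with $C$ independent of $K$, such that $w_k^+(I)\ge2/m$ on $\mathcal I_h$. The estimates are bounded, so Proposition 2 applies to $\pi_k$. Keeping only stage $h$ in (4) and using (15),
$$G(\pi_k)\ge\gamma^{h-1}V_k/m-\mathrm{neg}.$$
Combining this with (16), we obtain
$$V_{l+B}\le\Big(1-\frac{\alpha_hB}m\Big)V_l+\alpha_hB\cdot\mathrm{neg}.$$

Given $k\in W_h$, iterate over the $\lfloor2^{-h}K^{\rho_0}/B\rfloor$ consecutive blocks that end at $k$. They all lie in $W_{h-1}$. The result is
$$V_k\le O(1)\exp\big(-2^{-h-1}K^{\rho_0-\rho_h}/m\big)+m\cdot\mathrm{neg},$$
which is negligible. Since $1/\tau_h\le e^{C'/\theta_K}$ for a constant $C'$, the claim follows from (15) and Pinsker's inequality. $\square$

At a fixed stage we have $\sigma(I,a)\ge e^{-C/\theta_K}$. Lemma 4 therefore also gives
$$\sup_{k\in W_h}\Big|\frac{\pi_k(I,a)}{\sigma(I,a)}-1\Big|\to0\qquad(I\in\mathcal I_h). \tag{17}$$
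Taking $k=K$ proves the first half of (i).

### D.3 The estimates and the limit points

Fix $I\in\mathcal I_h^i$ and an action $a$. The continuation form of Lemma 1 gives
$$w_k(I)\pi_k(I,a)\big(Q_{\pi_k}(I,a)-\hat q_k(I,a)\big)=\pi_k(I,a)\,w_k(I)g_k(I,a)+\sum_{j>h}\gamma^{j-h}\sum_Jw_k(J)\,\pi_k(J)\cdot g_k(J),$$
where $J$ ranges over the elements of $\mathcal I_j^i$ that extend $(I,a)$.

Average this over a block in $W_h$. The double sum is negligible, by Lemma 3 and the tail bound beyond $H$. By Lemma 4, we may replace the outer factors $w_k(I)\pi_k(I,a)$ and $\pi_k(I,a)$ by their values under $\sigma$. Those values are at least $e^{-C/\theta_K}$. Moreover, $\hat q_k(I,a)$ changes negligibly within the block. Using (10), we obtain
$$\hat q_{l+B}(I,a)-\hat q_l(I,a)=\alpha_hB\,w_\sigma(I)\Big(\langle Q_\pi(I,a)\rangle-\hat q_l(I,a)+\mathrm{neg}\Big). \tag{18}$$

Fix $j>h$. By (17), uniformly on $W_j$, the likelihood ratio between $\pi_k$ and $\sigma$ of the play through stage $j$ tends to 1. This remains true after conditioning on $(I,a)$. Hence, on $W_j$,
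$$|Q_{\pi_k}(I,a)-Q_\sigma(I,a)|\le2D\gamma^{j-h}+o(1).$$
Iterate (18) across $W_j$, ending at $K$. Since $\alpha_hK^{\rho_0}w_\sigma(I)\to\infty$, this gives
$$\limsup_K|\hat q_K(I,a)-Q_\sigma(I,a)|\le2D\gamma^{j-h}.$$
Letting $j\to\infty$ completes (i). There are countably many information states, so one event of probability 1 serves for all of them.

For (ii), note that $\mathrm{Gap}^i$ is uniformly continuous on the space of profiles. Thus $\mathrm{Gap}^i(\pi_k)-\mathrm{Gap}^i(\sigma_{\theta_k})\to0$. Also, $\bar v_k^i-U^i(\sigma_{\theta_k})\to0$ by (i). Proposition 1 gives $\mathrm{Gap}^i(\sigma_\theta)\le\theta\xi$ for both players, and hence $|U^i(\sigma_\theta)-\mathrm{val}^i|\le\theta\xi$. This proves (ii).

For (iii), we argue as McKelvey and Palfrey (1998) do in finite games. Suppose that $\pi_k\to\pi$ along a subsequence. Then $\sigma_{\theta_k}\to\pi$ along it. By a diagonal argument, the Bayes beliefs of $\sigma_{\theta_k}$ converge along a further subsequence. Continuation payoffs are jointly continuous in beliefs and strategies. By Proposition 1, every deviation at every information state gains at most $\theta_k\xi\to0$. So $\pi$ is a sequential equilibrium. $\square$

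## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Add the opponent's information state and current action to the hidden state, and let nature play $\mu^{-i}$. The hidden state space remains countable. Replace the opponent by a player with one action and one signal, and apply Theorem 1(ii). Information states that cannot occur against $\mu^{-i}$ affect neither the updates nor the payoffs. $\square$

*Proof of Corollary 2.* In Appendix D, take $H$ to be the length of the game. Take $M=e^{C/\theta_K}$ with $C$ large and $\eta=K^{-c}$ with $c$ small. Let "negligible" mean bounded by a negative power of $K$.

We have $g_k=0$ after stage $H$, so the tail terms vanish. Since $e^{C/\theta_K}=K^{o(1)}$, the bounds (6), (7) and (9) remain true, as do the closure properties of negligible quantities. The rest of the proof is unchanged.

The equations (3) are now finite in number and are built from polynomials and exponentials. By uniqueness, $\theta\mapsto\sigma_\theta$ is a function definable in the real exponential field. This structure is o-minimal (Wilkie, 1996). In an o-minimal structure, every definable real function of $\theta$ is monotone on some interval $(0,\theta_0)$. So $\sigma_\theta$ has a limit as $\theta\downarrow0$. Parts (i) and (iii) of Theorem 1 finish the proof. $\square$

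## F Proof of Theorem 2

The result is in the spirit of Pemantle (1990). We give a direct proof because the timescales differ and the temperature varies. In this section players are indexed by subscripts, and the episode index is usually omitted. We write $\Delta$ for a one-episode increment and $\mathbb E$ for expectation given the earlier episodes. We first prove (a).

**Step 1: linearization.** Let $\hat q_i(\pm1)$ be the estimates at stage $h$, and put
$$u_i:=\frac{\hat q_i(1)-\hat q_i(-1)}{2\tau_{h,k}} .$$
Player $i$'s mean action is $\tanh u_i$. We must show that the event $\mathcal E:=\{u\to0\}$ is null. All estimates after stage $h+1$ stay at zero.

With $(c_1,c_2)=(\frac12,-\frac32)$, the mean of player $i$'s reward given $(a_1,a_2,z_i)$ is $z_i+c_ia_1a_2$. Put $\mu=a\tanh u_{-i}$. By Bayes' rule, her mean target at the information state $(a,z)$ of stage $h+1$ is
$$z+c_i\frac{\mu+z/2}{1+\mu z/2}=2m_iz+\tfrac34c_i\,a\,u_{-i}+O(|u|^2),\qquad(m_1,m_2)=\big(\tfrac58,\tfrac18\big). \tag{19}$$
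Decompose her value estimate there as
$$\hat v_i(a,z)=2m_iz+af_i+e_i(a,z),\qquad\sum_{a,z}a\,e_i(a,z)=0 .$$
Set $y_i:=m_iu_{-i}+f_i$ and $X:=(y,f,e)$. Note that $u$ is a linear function of $X$.

Each estimate obeys a recursion of the form
$$\Delta q=k^{-\rho}\big(p_k(t_k-q)+\text{noise}\big).$$
On $\mathcal E$, the predictable rate $p_k$ has a positive limit. The noise is a martingale difference, bounded whenever $|u|\le1$. By Azuma's inequality, its averages over blocks of length about $k^{\rho/2}$ vanish almost surely on $\mathcal E$. So $q\to\lim t_k$ whenever the mean target $t_k$ converges. Applying this at stage $h+1$ and then at stage $h$ shows that, almost surely on $\mathcal E$,
$$X\to0\qquad\text{and}\qquad\hat q_i(\pm1)\to0 .$$
Below, $o(\cdot)$ refers to $k\to\infty$ with these quantities tending to zero.

Put $\lambda:=\gamma\alpha_{h,k}/\tau_{h,k}$ and $\beta:=\alpha_{h+1,k}/4$. Since $\rho_h\le\rho_{h+1}$ and $\theta_k\to0$, we have $\beta=o(\lambda)$. The one-step relative changes of $\lambda$, $\beta$ and $\tau_{h,k}$ are at most $k^{-1+o(1)}=o(\beta)$.

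Half the difference between the two mean targets at stage $h$ is $\gamma y_i+O(|X|^2)$. Hence $\mathbb E\Delta u_i=\lambda y_i+o(\lambda|X|)$. Each pair $(a,z)$ is reached with probability $\frac14+o(1)$. Together with (19), this gives
$$\begin{aligned}\mathbb E\Delta y_i&=\lambda m_iy_{-i}+o(\lambda|X|),\\ \mathbb E\Delta f_i&=\beta\big(-d_if_i+(d_i-1)y_i\big)+o(\beta|X|),\\ \mathbb E\Delta e&=-\beta e+o(\beta|X|),\end{aligned} \tag{20}$$
where $d_i:=1+3c_i/(4m_i)$. Thus $d_1=\frac85$ and $d_2=-8$. Pathwise,
$$\Delta y_i=\lambda\big(2m_1m_2\,a_{-i}z_{-i}+o(1)\big),\qquad\Delta f,\ \Delta e=O(\beta). \tag{21}$$

**Step 2: a function with positive drift.** For a small constant $\zeta>0$, let
$$\Psi:=y_1y_2+\tfrac14|y|^2+\zeta\frac\lambda\beta\big(f_2^2-f_1^2-|e|^2\big).$$
By (20), the first-order part of its drift is at least
$$\frac\lambda8\big(y_1^2+3y_1y_2+5y_2^2\big)+2\zeta\lambda\big(\tfrac85f_1^2+8f_2^2+|e|^2-C|f||y|\big)-o(\lambda|X|^2).$$
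The form in $y$ is positive definite. So the whole expression is at least a constant times $\lambda|X|^2$ when $\zeta$ is small.

For the second-order part, note that $\mathbb E[a_1z_1a_2z_2]=\frac14\mathbb E[a_1a_2]=o(1)$. By (21), $\mathbb E[\Delta y_1\Delta y_2]=o(\lambda^2)$, while $\mathbb E|\Delta y|^2$ is of exact order $\lambda^2$. The variables $f$ and $e$ contribute $O(\lambda\beta)=o(\lambda^2)$.

Put $S_k:=\lambda|X|^2+\lambda^2$. We have shown that there are constants $c,C>0$ and predictable events $\mathcal G_k$ on which
$$\mathbb E\Delta\Psi\ge cS_k,\qquad|\Delta\Psi-\mathbb E\Delta\Psi|^2\le C\lambda S_k,\qquad\beta|\Psi|\le C\lambda|X|^2. \tag{22}$$
Almost surely on $\mathcal E$, the events $\mathcal G_k$ hold for all large $k$.

**Step 3: contradiction.** Consider the episodes in $[N,4N]$. Let $\bar\lambda$ be the maximum of $\lambda$ there, and let $t=c/(C\bar\lambda)$. Put $\chi_k=\mathbf 1_{\mathcal G_k}(\Delta\Psi-\mathbb E\Delta\Psi)$. By Hoeffding's lemma and (22),
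$$\exp\Big(-t\sum_{k=l}^{l'-1}\big(\chi_k+cS_k/2\big)\Big)$$
is a supermartingale in $l'$. Apply Markov's inequality at level $e^{(\log N)^2}$, a union bound over $l$ and $l'$, and the Borel–Cantelli lemma. Almost surely on $\mathcal E$, for all large $N$ and all $N\le l\le l'\le4N$,
$$\Psi_{l'}-\Psi_l\ge\sum_{k=l}^{l'-1}\big(b|\Psi_k|+s\big)-\varepsilon. \tag{23}$$
Here $b=N^{-\rho_{h+1}+o(1)}$, $s=N^{-2\rho_h+o(1)}$ and $\varepsilon=N^{-\rho_h+o(1)}$ are deterministic. By (22), we also have $|\Psi_k|\le N$ on this interval.

Since $Ns/\varepsilon\to\infty$, inequality (23) gives $\Psi_{3N}-\Psi_{2N}\ge4\varepsilon$. So either $\Psi_{3N}\ge2\varepsilon$ or $\Psi_{2N}\le-2\varepsilon$. Let $T=\lceil3/b\rceil$.

- If $\Psi_l\ge2\varepsilon$, then (23) gives $\Psi_k\ge\Psi_l/2$ for $k\ge l$. A second use of (23) gives $\Psi_{l+T}\ge2\Psi_l$.
- If $\Psi_l\le-2\varepsilon$, then in the same way $\Psi_k\le\Psi_l/2$ for $k\le l$, and $\Psi_{l-T}\le2\Psi_l$.

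Going forward from $3N$ or backward from $2N$, the quantity $|\Psi|$ doubles $\lfloor N/T\rfloor=N^{1-\rho_{h+1}-o(1)}$ times. This contradicts $|\Psi|\le N$. Hence $\mathcal E$ is null, which proves (a).

**Part (b).** Almost surely on $\mathcal E$, each pair $(a,z)$ has been visited $(\frac14+o(1))k$ times. We add closeness of these frequencies to $\frac14$ to the events $\mathcal G_k$. Put
$$\lambda=\gamma k^{-\rho_\alpha}/\theta_k,\qquad\beta'=\tfrac14(k/4)^{-\rho_\alpha},\qquad\beta=\tfrac14(k/4)^{-\rho_\beta},$$
so that $\beta=o(\beta')$ and $\beta'=o(\lambda)$.

Define $y,f,e$ from the separate estimate $\hat v$ as before. Append to $X$ the variables
$$\phi_i(a,z):=\hat q_i(a,z)-2m_iz+(d_i-1)af_i ,$$
where $\hat q_i(a,z)$ is the $Q$-estimate at stage 2. As in Step 1, $X\to0$ almost surely on $\mathcal E$.

The first line of (20) and the bounds (21) are unchanged, and $\Delta\phi=O(\beta')$. The other equations become
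$$\begin{aligned}\mathbb E\Delta\phi&=\beta'\big(-\phi+O(|y|)\big)+o(\beta'|X|),\\ \mathbb E\Delta f_i&=\beta\big(-d_if_i+O(|\phi|)\big)+o(\beta|X|),\\ \mathbb E\Delta e&=\beta\big(-e+O(|\phi|)\big)+o(\beta|X|).\end{aligned}$$
Now take
$$\Psi:=y_1y_2+\tfrac14|y|^2-\zeta\frac\lambda{\beta'}|\phi|^2+\zeta^2\frac\lambda\beta\big(f_2^2-f_1^2-|e|^2\big).$$
Up to $o(\lambda|X|^2)$, its first-order drift is at least $\lambda$ times
$$c|y|^2+\zeta\big(2|\phi|^2-C|\phi||y|\big)+\zeta^2\big(2|(f,e)|^2-C|(f,e)||\phi|\big).$$
This form is positive definite for small $\zeta$. The new second-order terms are $O(\lambda\beta')=o(\lambda^2)$. So (22) holds again, and Step 3 applies with $(\rho_\alpha,\rho_\beta)$ in place of $(\rho_h,\rho_{h+1})$. $\square$
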